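# A Sharp Threshold for Finding a Small Planted Community Kernel in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—A community kernel is a small group of users who are well connected to each other, although most of their links may leave the group. We ask when a kernel can be found without reading most of the network. We plant one group of size $k$ and internal average degree $a>1$ in a random network of size $n$ and average degree $b$. Here $a,b$ are constants, $k\to\infty$, and $k\le n^\delta$ for a small $\delta=\delta(a,b)>0$. The answer is governed by one number $\sigma(a,b)$. If $\sigma<1$, an algorithm that is given no member finds a constant fraction of the group, with precision tending to one, in time $O(nk^{\sigma-1+\varepsilon})$. If $\sigma>1$, no adaptive algorithm that queries $o(n)$ vertices can even tell whether the group exists. For fixed $a^2/b$ and large degrees, the transition lies at $a^2/b=\Omega^2=0.3216\ldots$, where $\Omega e^\Omega=1$. This is strictly below the belief propagation threshold $1/e=0.3678\ldots$.

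## I. INTRODUCTION

A large social network is usually read one account at a time, while the group of interest may be a tiny part of it. Wang, Lou, Tang and Hopcroft [1] introduced *community kernels* to describe groups that are cohesive but have many outside links. Their algorithms GREEDY and WEBA grow a candidate from a random vertex and restart $O(n/k)$ times. They report large speedups in experiments. This raises two questions. When can a kernel be found from a small part of the network? And can any other way of crawling succeed where restarted local growth fails?

Existing theory does not settle these questions. Local partitioning [2] needs a sparse cut around the group, which a kernel lacks. Belief propagation recovers a planted group of nearly linear size when its signal-to-noise ratio, here $\lambda=a^2/b$, exceeds $1/e$. Below that value, tests based on a small neighborhood fail [3], [4]. Smaller groups can be found at weaker signal [5], [6], by algorithms that read the whole network.

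There are two main difficulties. First, below $1/e$ a random start cannot be reliably classified from its tree-like neighborhood, and growing every start is too expensive. Second, a crawler that reads nearly $n$ vertices sees a great many cycles, so a lower bound cannot assume that it sees a forest.

**Contributions.** We treat one planted kernel in an undirected random network with constant average degrees and $k\le n^{\delta(a,b)}$. We define an exponent $\sigma(a,b)$ from the two ends of the interval on which a moment function is at most one.

- If $\sigma<1$, restarted local growth with a screening stage finds the kernel in sublinear time (Theorem 1).
- If $\sigma>1$, no algorithm detects it with $o(n)$ queries (Theorem 2). This bound allows adaptivity and unlimited computation, and it uses no hardness assumption.
- For large degrees, the boundary is $\lambda=\Omega^2$ (Theorem 3).

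The boundary case $\sigma=1$ is not decided.

## II. PROBLEM DEFINITION

Fix $a>1$ and $b>0$. Throughout, $k\to\infty$ and $k\le n^\delta$, where $\delta=\delta(a,b)>0$ is small enough. We write w.h.p. for "with probability tending to one". The letter $C$ denotes constants that may change.

**Definition 1 (Planted Kernel).** Choose a uniformly random set $K$ of $k$ *members* among $n$ vertices, and call the other vertices *ordinary*. Form $G$ by linking pairs independently, with probability $a/k$ inside $K$ and $b/n$ elsewhere. A *query* names any vertex and returns its neighbors.

**Problem (Sublinear Kernel Detection).** Given $n,k,a,b$ and $o(n)$ queries, find the members, or at least distinguish $G$ from the random graph $G(n,b/n)$.

**Observation.** Let $K^\circ$ be the 2-core of $G[K]$. Each of its vertices has at least two links into $K^\circ$, and w.h.p. every other vertex has at most one. Thus $K^\circ$ is a community kernel in the sense of [1]. W.h.p. it has $(\zeta+o(1))k$ vertices, where $\zeta=\zeta(a)>0$ tends to one as $a\to\infty$ [7].

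Neighborhoods in $G$ are described by two random trees. An ordinary node has $\mathrm{Poisson}(b)$ ordinary children. A member has these and also $\mathrm{Poisson}(a)$ member children. Write $\mathbb E_0$ for expectation when the root is ordinary.

Cut a tree at depth $d$ and hide the types. The likelihood ratio of a member root to an ordinary root satisfies the belief propagation recursion [3], [4]

$$L_0=1,\qquad L_{d+1}=e^{-a}\prod_{\text{children }c}\Big(1+\frac ab L_d(c)\Big). \tag{1}$$

Thus $L_d\ge e^{-a}$, and $L_d$ is a martingale under $\mathbb E_0$. Expanding (1) gives $L_d=\sum_F\mu_d(F)$. Here $F$ ranges over the subtrees containing the root, and

$$\mu_d(F)=(a/b)^{e(F)}\exp\big(-a\,|\{v\in F:\operatorname{depth}(v)<d\}|\big).$$

For $u\ge1$, put

$$m_d(u)=\mathbb E_0L_d^u,\qquad \psi_d(u)=b(a/b)^um_d(u)=a^{2-u}\lambda^{u-1}m_d(u).$$

These are finite and increase with $d$. Call their limits $m(u)$ and $\psi(u)$, which may be infinite. For integers $u\ge 2$, (1) gives

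$$m_{d+1}(u)=\exp\sum_{j=2}^u\binom uj\psi_d(j). \tag{2}$$

In particular, $x_d=\psi_d(2)$ satisfies $x_0=\lambda$ and $x_{d+1}=\lambda e^{x_d}$.

**Lemma 1.** The set $I=\{u\ge1:\psi(u)\le1\}$ is empty or is a bounded interval $[p,q]$ with $1<p\le2$. In the latter case $\psi<1$ on $(p,q)$.

*Proof:* The function $\psi$ is log-convex and lower semicontinuous, and $\psi(1)=a>1$. Since $L_1$ is unbounded, $\psi_1(u)\to\infty$. This gives the shape of $I$.

If $p>2$, then $1<\psi(2)<\infty$. But $x_d$ has a finite limit only if $\lambda\le1/e$, and then $x_d\le1$ by induction. So $p\le 2$.

Finally, $L_d$ converges in $L^q$ to a nonconstant limit, so $\ln\psi$ is strictly convex on $[1,q]$. ∎

**Definition 2 (Search Exponent).** If $I$ is empty, set $p=2$ and $q=1$. In all cases, let

$$\sigma(a,b)=\frac{1-1/q}{2(1-1/p)}.$$

Thus $\sigma-1$ has the sign of $2/p-1-1/q$.

We also need a formula for paths. Deleting the links of a path $P=(v_0,\dots,v_j)$ from the root leaves a *side tree* at each $v_i$. Let $\Lambda_i$ be the value of $L_{d-i}$ on that side tree. Then

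$$W(P):=\sum_{F\supseteq P}\mu_d(F)=(a/b)^j\prod_{i=0}^j\Lambda_i. \tag{3}$$

By the Mecke formula for Poisson processes [8], every $f\ge0$ satisfies

$$\mathbb E_0\sum_{P\text{ of length }j} f(\text{side trees of }P)=b^j\,\mathbb E f(j+1\text{ independent ordinary trees}). \tag{4}$$

For paths of members from a member root, the same holds with $a^j$ and independent member trees.

## III. ALGORITHM

### A. Basic Principles

A search that has seen about $\sqrt k$ members starts to meet members twice. A search that small almost never meets an ordinary vertex twice. So a vertex with two links to the explored set, the kind that GREEDY prefers, is almost certainly a member.

By following promising branches, we can see $\sqrt k$ members at a cost governed by $p$. We pay this cost only for starts that lead to an unusually member-like path. The frequency of such paths is governed by $q$.

### B. Selection Rules

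A *rule* reads an untyped tree to a fixed depth and selects some nodes at that depth. It selects nothing if it finds more than $Z$ nodes, where $Z$ is a constant. Its *yields* are two numbers: the expected number of members selected from a member root, and the expected number of nodes selected from an ordinary root.

**Lemma 2.** Let $\theta>p/(p-1)$ and $0<\theta'<q/(q-1)$, where $1/0=\infty$.

(a) There is a *growth rule* with yields $A>1$ and $B<A^\theta$.

(b) There is a *screening rule* with yields $0<A'<1$ and $B'<(A')^{\theta'}$.

*Proof:* Fix $d\ge1$. Let $\varphi=\ln\psi_d$, and let $\ell$ be its tangent line at some $z\ge1$.

For a node at depth $j+d$, let $\Lambda_0,\dots,\Lambda_{j-1}$ be the values of $L_d$ on the first $j$ side trees of its path. Select the node if

$$\Big|\sum_{i<j}\ln(a\Lambda_i/b)-j\varphi'(z)\Big|\le j^{2/3}.$$

Call this event $\mathcal E$. By (4), the yields are $a^{j+d}\mathbb E_0[\mathbf 1_{\mathcal E}\prod_i\Lambda_i]$ and $b^{j+d}\mathbb E_0\mathbf 1_{\mathcal E}$, with the $\Lambda_i$ independent.

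Tilt the law of each $\Lambda_i$ by $\Lambda_i^z$. The summands then have mean $\varphi'(z)$ and finite variance, so $\mathcal E$ has tilted probability tending to one. Undoing the tilt shows that the yields are $e^{j\ell(1)+o(j)}$ and $e^{j\ell(0)+o(j)}$. A large enough $Z$ at most halves the first and does not increase the second. It remains to choose $\ell$ and take $j$ large.

(a) Take $1<u<p$ with $u/(u-1)<\theta$. By compactness, $\varphi>0$ on $[1,u]$ for some $d$. The tangent at a minimizer of $\varphi$ on $[1,u]$ is positive on that interval. Hence $\ell(1)>0$. Also $u\ell(1)-(u-1)\ell(0)=\ell(u)>0$, so $\ell(0)<\theta\ell(1)$.

(b) Take $u>q$ with $u/(u-1)>\theta'$. Since $\psi_1\to\infty$, compactness gives $d$ with $\varphi>0$ on $[u,\infty)$. Since $L_d$ is unbounded, $\varphi'\to\infty$. So as $z$ increases from $u$, the value $\ell(u)$ moves continuously from $\varphi(u)>0$ to $-\infty$. Choose $z$ with $\ell(u)=0$. The slope is positive, so $\ell(1)<0$ and $\ell(0)=\frac u{u-1}\ell(1)<\theta'\ell(1)$. ∎

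### C. Screened Growth

Suppose $\sigma<1$. Choose $\theta,\theta'$ so that $\gamma=\theta/(2\theta')$ is less than one and as close to $\sigma$ as desired. Note that $\theta>2$. Fix a small $\varepsilon>0$.

The algorithm consists of separate *runs*. A vertex is *seen* in a run if it is the start or has appeared in an answer. Its *parent* is the vertex whose query first showed it.

A *step* from a seen, unqueried vertex explores breadth first through previously unseen vertices and applies a rule. It stops early if it finds more than $Z$ nodes. The selected vertices remain unqueried. A *generation* replaces a set $F$ by all vertices selected in steps from $F$.

> **Input:** query access to $G$, and the size $k$
> **Output:** a set of vertices
>
> Perform $\lceil nk^{\gamma-1}\ln k\rceil$ runs, each forgetting the earlier ones:
>
> 1. *Screening.* Let $F$ consist of one random vertex. Apply $\lceil\gamma\ln k/\ln(1/A')\rceil$ generations of the screening rule. Abandon the run if $F$ becomes empty or more than $\ln^2k$ steps are used. Set $x\leftarrow1$.
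> 2. *Growth phase.* Let $y=\min\{k^\varepsilon\sqrt{kx},\,k^{1-\varepsilon}\}$. Apply $\lceil\log_A(y/x)\rceil$ generations of the growth rule.
> 3. If $y<k^{1-\varepsilon}$, set $x\leftarrow k^\varepsilon x$. Replace $F$ by $\lceil x\rceil$ unqueried vertices that each have two queried neighbors, and go to 2. Abandon the run if there are too few.
> 4. *Closing.* Let $r=\lceil2\varepsilon\log_ak\rceil$. In each of $r+2$ rounds, query all seen vertices. Record the 2-core of the graph of links seen.
>
> Return the largest recorded set.

**Algorithm 1:** Screened Growth

Ties are broken by vertex names. A run is also abandoned if it meets a degree above $\ln^2k$, or exceeds a budget of $k^{\theta/2+C\varepsilon}$ queries for a suitable constant $C$.

**Theorem 1.** Let $\sigma<1$, $k\to\infty$ and $k\le n^\delta$. For every $\varepsilon_0>0$, the parameters can be chosen so that w.h.p. Algorithm 1 takes time $O(nk^{\sigma-1+\varepsilon_0})$ and returns at least $|K^\circ|-o(k)$ members and $O(\log k)$ ordinary vertices.

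*Proof:* Given the history of a run and the types of its seen vertices, all pairs of unqueried vertices are still independent. Suppose $M$ members have been seen. By Poisson approximation, the next step is then within total variation distance

$$O(M/k)+k^{O(1)}/n \tag{5}$$

of a step in the corresponding random tree.

*Precision.* Call a newly exposed link *stray* in either of two cases:

- it leads from a queried ordinary vertex to an unseen member;
- it joins two already seen vertices that are not both members.

The conditional probabilities of all possible stray links in a run sum to $k^{O(1)}/n\le n^{-1/2}$. So a run has three stray links with probability $O(n^{-3/2})$, and w.h.p. no start produces three.

Every recorded vertex is an end of a non-parent link, or an ancestor of one. If the vertex is ordinary, then that link or a parent link on the way to it is stray. The parent tree has depth $O(\log k)$. Hence every recorded set has $O(\log k)$ ordinary vertices.

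*Time.* By Lemma 2(b) and (5), a random start passes screening with probability $O(k^{-\gamma\theta'})=O(k^{-\theta/2})$. A run therefore takes expected time $k^{O(\varepsilon)}$. Markov's inequality gives the time bound.

*Promising starts.* Call a member *promising* if its run passes screening and has at least $A^{(\ln\ln k)/2}$ members in $F$ after $\lceil\ln\ln k\rceil$ growth generations.

In the member tree, the screened members form a subcritical branching process with bounded offspring. By the second moment method it survives screening with probability at least a constant times $k^{-\gamma}$. The total number of screening steps has an exponential tail, because $A',B'<1$. The subsequent growth is supercritical. So the probability $\beta$ of being promising in the tree is at least a constant times $k^{-\gamma}$.

This event involves only $k^{o(1)}$ vertices. By (5), a random member is promising with probability $\beta\pm k^{-1+o(1)}=(1+o(1))\beta$. The same is true given this initial exploration from another member. By Chebyshev's inequality, w.h.p. there are $(1+o(1))k\beta$ promising members.

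We show next that a promising run w.h.p. records all but $o(k)$ vertices of $K^\circ$. By Markov's inequality, most promising members then have this property, and w.h.p. one of them is chosen as a start.

*Growth.* Stop the analysis if a stray link appears or more than $k^{1-\varepsilon/2}$ members are seen. The first event has negligible probability. Until we stop, (5) is $o(1)$.

There are $O(1/\varepsilon)$ phases. Within one phase, let $X_i$ and $Y_i$ count the members and ordinary vertices in $F$ after $i$ generations. Then

$$\mathbb EX_{i+1}\le(A+o(1))\mathbb EX_i,\qquad \mathbb EY_{i+1}\le(B+o(1))\mathbb EY_i+Z\,\mathbb EX_i.$$

So w.h.p. the phase sees at most $yk^{o(1)}$ members, and the second stopping condition is not reached. It also makes at most $x(y/x)^\theta k^{o(1)}\le k^{\theta/2+\theta\varepsilon+o(1)}$ queries.

For any fixed small $\eta>0$, Azuma's inequality gives $X_{i+1}\ge(A-\eta)X_i$, except with probability exponentially small in $X_i$. We apply this from a value of $X_i$ that tends to infinity, so the failure probabilities sum to $o(1)$. Hence w.h.p. the last generation starts from $X\ge yk^{-o(1)}$ members.

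W.h.p. the steps from the first half of these members select at least $X/3$ members. Each of those is linked to each member of the second half independently with probability $a/k$. So w.h.p. at least a constant times $X^2/k$ unqueried vertices get two queried neighbors. When $y<k^{1-\varepsilon}$, this is at least $xk^{2\varepsilon-o(1)}$, which is enough for the next phase. With no stray links, all such vertices are members.

*Closing.* Each round multiplies the expected number of seen vertices by at most a constant, so the budget w.h.p. suffices. Before closing, $o(k)$ members are seen, and $F$ contains at least $k^{1-\varepsilon-o(1)}$ unqueried members.

Let $v$ be a random member, and fix $d$. W.h.p. its ball of radius $d$ in $G[K]$ is a tree of unseen vertices. If $v\in K^\circ$, two branches of this tree reach depth $d$.

Continue exploring the unseen members to depth $r$. Since $a^r=o(\sqrt k)$, this couples with a Poisson branching process of mean $a-o(1)$. Every branch that reaches depth $d$ has at least $k^{3\varepsilon/2}$ vertices at depth $r$, except with a probability that vanishes as $k\to\infty$ and then $d\to\infty$. Each such set of vertices w.h.p. has a link to $F$.

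The seen set is connected, so $v$ then lies on a cycle that closing exposes. The expected number of missed vertices of $K^\circ$ is therefore $o(k)$. ∎

If screening is omitted and $\gamma=0$, the same proof gives a polynomial-time algorithm for every $a>1$ and $b>0$. So the kernel can always be found when the whole network is available.

## IV. LOWER BOUND

**Theorem 2.** Let $\sigma>1$, $k\to\infty$ and $k\le n^\delta$. For every algorithm making $o(n)$ queries, its transcripts on $G$ and on $G(n,b/n)$ have total variation distance $o(1)$. Moreover, any set of $o(n)$ vertices that it outputs w.h.p. contains $o(k)$ members.

### A. Basic Principles

We may fix the algorithm's coins and let it query its output. Let $D$ be the queried set, with $|D|\le\tau n$ and $\tau\to0$. Let $H$ consist of all links touching $D$. We also write $H$ for the transcript, and $V_H$ for $D$ together with its neighbors. A link is *free* if neither end is in $D$.

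We show that, for a typical $H$ from $G(n,b/n)$, the sets $K$ that induce a forest in $H$ already contribute $1-o(1)$ to the likelihood ratio. The main step is to show that the paths of $H$ have small total weight. Until Section IV-E, probabilities refer to $G(n,b/n)$.

Since $\sigma>1$, we can fix $p<s<u<q$ with

$$2/s\ge1+1/u. \tag{6}$$

Then $s<2$ and $\psi(s),\psi(u)<1$. Put $h=u/s$. In a tree cut at depth $d$, let $L(z)$ be the likelihood ratio of the subtree at $z$, and define

$$\pi(z)=\frac{aL(z)}{b+aL(z)},\qquad U(z)=1+\sum_{\text{children }c}\pi(c)^sU(c).$$

**Lemma 3.** Uniformly in $d$,

(a) $\mathbb E_0|L_{d+1}-L_d|^s\le C\psi(s)^d$;

(b) $\mathbb E_0[L_d^u\,U(\text{root})^h]\le C$.

**Lemma 4.** Let $\Delta\ge1$ be an integer. Suppose a graph has girth above $2\Delta+1$, and each subgraph with $v$ vertices has at most $(1+\frac1{6\Delta+3})v$ links. Then the graph is a forest plus a set of *special* links at pairwise distance at least $\Delta$.

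*Proofs:* See Appendix.

The constant $\Delta$ is chosen in Lemma 5. Let $\mathcal S$ be the event that $|V_H|\le C\sqrt\tau\,n$ and $H$ satisfies the density condition of Lemma 4. This event depends only on $H$.

It has probability $1-O(1/n)$. The size bound follows from Cauchy–Schwarz, since the squared degrees sum to $O(n)$ with that probability. The density condition fails with probability at most $\sum_{v\le C\sqrt\tau n}C^v(v/n)^{1+\lfloor v/(6\Delta+3)\rfloor}=O(1/n)$.

### B. Good Vertices

We use three parameters: an even integer $r$ of order $\ln k$, a power $S\ge k^2$ of $k$, and an integer $R\ge2r+2$ of order $\ln k$. They are chosen in this order, and $\delta$ is chosen last. Write $X\approx Y$ if $\mathbb E|X-Y|=O(k^{-2})$. This relation survives conditioning on $H$, and it implies $X=Y+o(1/k)$ w.h.p.

For a vertex $v$, let $F$ range over all subtrees of the network rooted at $v$ with depth at most $R$. Put

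$$\mathcal L(v)=\sum_F\mu_R(F),\qquad \mathcal L'(v)=\sum_F\mu_R(F)\deg_F(v).$$

The copies of any one shape have expected total weight at most the probability of that shape in a $\mathrm{Poisson}(a)$ tree. Thus $\mathbb E\mathcal L(v)\le1$ and $\mathbb E\mathcal L'(v)\le a$.

On the ordinary tree these means are exactly $1$ and $a$. Both variables have a bounded moment of order above one there, since $m(u)<\infty$. So for some $C_0$ independent of $r,S,R$, truncation at $k^{C_0}$ loses $O(k^{-2})$ of each mean.

The balls of radius $2R$ around two given vertices are within total variation distance $k^{O(1)}/n$ of independent ordinary trees. Hence truncation also loses only $O(k^{-2})$ in the network. Chebyshev's inequality for the truncated variables now gives

$$\frac1n\sum_v\mathcal L(v)\approx1,\qquad\frac1n\sum_v\mathcal L'(v)\approx a. \tag{7}$$

It also follows that an event of probability at most $k^{-C_0-2}$ contributes $O(k^{-2})$ to $\mathbb E\mathcal L(v)$.

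For a link $vc$, write $L_d(c\setminus v)$ for $L_d$ on the branch at $c$ away from $v$. Call $v$ *good* if:

1. its ball of radius $2R$ induces a tree with at most $\sqrt n$ vertices;
2. $\mathcal L(v)\le S$, and its ball of radius $r$ has at most $S$ vertices;
3. $\sum_{c\sim v}\max_{d,d'}|L_d(c\setminus v)-L_{d'}(c\setminus v)|\le S^{-2}$, where $d,d'\in[R-r-1,R]$.

By Markov's inequality and Lemma 3(a), a vertex is bad with probability

$$O\big((1+b)^r/S+S^2\psi(s)^{(R-r)/s}+n^{-1/2}\big).$$

Call $v$ *very good* if all vertices within distance $r$ are good. By symmetry, this fails with probability at most $\mathbb E[\mathbf 1_{v\text{ bad}}\,|\mathrm{Ball}_r(v)|]$. By Cauchy–Schwarz, we can choose $S$ and then $R$ to make this at most $k^{-C_0-2}$.

### C. The Weight of Exposed Paths

Let $H^\circ$ be the subgraph of $H$ induced by the good vertices of $V_H$. For a path $P$ in $H^\circ$, define $W(P)$ by (3), with $d=R$ and the first vertex as root.

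**Lemma 5.** If $\Delta$ is large enough, there are $C$ and $\kappa<1$, independent of $r,S,R$, such that for $0\le j\le r$,

$$\mathbb E\Big[\mathbf 1_{\mathcal S}\sum_{P\subseteq H^\circ\text{ of length }j}W(P)\Big]\le C\kappa^j\,\tau^{(1-1/u)/2}\,n.$$

*Proof:* On $\mathcal S$, apply Lemma 4 to $H^\circ$ and root each tree of the forest. The special links cut $P$ into $J\le2+j/\Delta$ *segments*. Each segment has a top vertex and two descending *arms*, possibly empty. Call the list of the $2J$ arm lengths the *pattern* of $P$, and fix one pattern.

Generate a nonempty arm from a top $w$ by a random walk in the depth-$R$ tree around $w$. The walk first moves to a uniform neighbor. From a node $z$ it then moves to child $c$ with probability $\pi(c)^sU(c)/U(z)$. These probabilities sum to at most one.

Any path of good vertices of length $j$ can be divided according to the fixed pattern. Let $\rho(P)\le1$ be the product of the probabilities of its arms. We prove two bounds, with a constant $\kappa_0<1$:

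$$\sum_{P\subseteq H^\circ\text{ with this pattern}}\rho(P)^{1/2}\le|V_H|, \tag{8}$$

$$\mathbb E\sum_{\text{all good }P\text{ of length }j}W(P)^u\rho(P)^{1-h}\le C^J\kappa_0^j\,n. \tag{9}$$

*Proof of (8).* For each segment of the pattern, form a matrix indexed by its two ends. The entry is the square root of the segment's probability if the ends are joined by a forest path of that shape, and zero otherwise.

Either end determines the top. So the matrix splits into blocks with disjoint rows and disjoint columns, one block for each top. Each block has Frobenius norm at most one. Hence the matrix has operator norm at most one.

The special links form a matching, so their adjacency matrix also has norm at most one. The left side of (8) is at most the sum of the entries of a product of these matrices. That sum is at most $|V_H|$.

*Proof of (9).* Consider an arm $w,z_1,\dots,z_t$ with $t\ge2$. For $i<t$, let $\Lambda_i$ and $U_i$ be the values of $L$ and $U$ on the side tree at $z_i$, cut at depth $R-i$. Put $\alpha_i=a\Lambda_i/b$. By condition 3, using these depths in (3) changes $W(P)$ by a factor of at most two.

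Let $\rho_0$ be the probability of the arm given its first move. Then $\rho_0=\prod_{i=2}^t\pi(z_i)^s\cdot U(z_t)/U(z_1)$. Expanding $U(z_1)$ along the arm and using $U(z_t)\ge1$ gives

$$\rho_0^{-1}\le1+\sum_{i<t}U_i\prod_{l=i+1}^t\pi(z_l)^{-s}.$$

The numbers $N_l=aL(z_l)/b$ satisfy $N_l=\alpha_l(1+N_{l+1})$ and $\pi(z_l)=N_l/(1+N_l)$. Therefore

$$\prod_{l=i+1}^t\pi(z_l)^{-1}=1+\frac1{N_t}\sum_{l=i+1}^t(\alpha_l\cdots\alpha_{t-1})^{-1}.$$

Since $N_t\ge ae^{-a}/b$ and $s(h-1)=u-s$, we obtain

$$\rho_0^{1-h}\le Ct^C\sum_{i<l\le t}U_i^{h-1}(\alpha_l\cdots\alpha_{t-1})^{s-u}.$$

This bound involves only the side trees of this arm.

A given tree with at most $\sqrt n$ vertices occurs as a ball of the network with at most $e^b$ times its probability as an ordinary tree. So we may use (4) and treat the side trees as independent. Give each vertex of the path the factor $b\alpha^u$, where $\alpha=a\Lambda/b$. Up to a constant, these factors multiply to $b^jW(P)^u$. In the term $(i,l)$, the expected contributions are as follows:

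- $z_i$ contributes $b\,\mathbb E_0[\alpha^uU^{h-1}]\le C$, by Lemma 3(b);
- each of $z_l,\dots,z_{t-1}$ contributes $b\,\mathbb E_0\alpha^s\le\psi(s)$;
- every other vertex of the arm contributes at most $\psi(u)$.

A top contributes at most $b\,\mathbb E_0[\alpha^u(2+\deg)^{2h-2}]\le C$. Indeed, after tilting by $L^u$, the root degree is Poisson with bounded mean. An arm of length one contributes a constant. Any $\kappa_0$ between $\max\{\psi(s),\psi(u)\}$ and $1$ absorbs the powers of $t$. This proves (9).

*Combining the bounds.* Inequality (6) says that $(h-1)/u\ge(1-1/u)/2$. Since $\rho\le1$,

$$W\le\big(W^u\rho^{1-h}\big)^{1/u}\big(\rho^{1/2}\big)^{1-1/u}.$$

By Hölder's inequality, one pattern contributes at most $C^J\kappa_1^j\tau^{(1-1/u)/2}n$, where $\kappa_1=\kappa_0^{1/u}$. The sum of $\kappa_1^{j/2}$ over all lists of $2J$ arm lengths is at most $(1-\sqrt{\kappa_1})^{-2J}$. So all patterns together contribute at most $C^{2+j/\Delta}\kappa_1^{j/2}\tau^{(1-1/u)/2}n$. Here $C$ does not depend on $\Delta$, and a large $\Delta$ completes the proof. ∎

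Now choose $r$ so that $\kappa^{r/2}\le k^{-2}$.

### D. The Weight of Exposed Trees

Regard $H$ as a graph on all $n$ vertices. A subtree $T$ of $H$ is *trivial* if it is a single unqueried vertex. Let $x_T$ and $y_T$ count its queried and unqueried vertices. Define

$$g=\frac1n\sum_{v\notin D}\mathbb E[\mathcal L(v)\mid H],\qquad\xi=1-g.$$

**Lemma 6.** W.h.p. there are weights $w(T)\ge0$ on the induced subtrees of $H$ such that:

(a) $w(T)\le\frac1n(a/b)^{e(T)}e^{-ax_T-a\xi y_T}$;

(b) $\sum_{T\ni v}w(T)\le2S/n$ for every $v$;

(c) $\sum_{T\text{ nontrivial}}w(T)|T|^2=o(1)$;

(d) $\sum_Tw(T)|T|=1+o(1/k)$;

(e) $\sum_Tw(T)e(T)\le a\xi-a\xi^2/2+o(1/k)$.

*Proof:* Call $T$ *admissible* if its vertices are good and its diameter is at most $r$. Such a tree is induced. For admissible $T$, put

$$\omega(T)=(a/b)^{e(T)}e^{-a|T|}\prod_{\text{free links }vc,\ v\in T}\Big(1+\frac abL_R(c\setminus v)\Big).$$

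Otherwise put $\omega(T)=0$. Set $w(T)=\mathbb E[\omega(T)\mid H]/n$.

For a tree $F$ rooted at $v$, let $T(F)$ be the component of $v$ after the free links are deleted. By conditions 2 and 3, every admissible $T$ and every $v\in T$ satisfy

$$\omega(T)=(1+O(1/S))\sum_{F\text{ rooted at }v,\ T(F)=T}\mu_R(F). \tag{10}$$

(a) Expand the product in $\omega(T)$ as a sum over families of disjoint trees attached to $T$ by free links. Given $H$, these trees and their attaching links are present independently. Each attaching link has probability $b/n$. Factor the probabilities, then drop disjointness. Each unqueried vertex of $T$ contributes at most $\sum_i(ag)^i/i!=e^{ag}$.

(b) This follows from (10), since $\mathcal L(v)\le S$ for good $v$.

(c) The size $|T|$ is the number of paths in $T$ starting at a given vertex. By (10), the sum in (c) is at most $2/n$ times the conditional expectation of $\sum_PW(P)$. Here $P$ ranges over paths in $H^\circ$ of length at most $r$. Apply Lemma 5 and Markov's inequality.

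(d) Let $v$ be very good. If $T(F)$ is not admissible, then $F$ contains a path of $H^\circ$ of length $r/2$ starting at $v$. By Lemma 5, such trees contribute $O(k^{-2})$ to the mean of $\frac1n\sum_v\mathcal L(v)$ on $\mathcal S$. So do the complement of $\mathcal S$ and the vertices that are not very good. Now (7) and (10) give (d).

(e) Let $X$ be defined like $\frac1n\sum_v\mathcal L'(v)$, but counting only the free links of $F$ at $v$. Summing degrees and using (7) and (10), w.h.p.

$$2\sum_Tw(T)e(T)\le a-\mathbb E[X\mid H]+o(1/k).$$

Deleting a free link $vc$ splits $F$ into disjoint trees $F_1$ and $F_2$, rooted at $v$ and $c$. Averaging over the presence of that link gives

$$\mathbb E[X\mid H]=\frac a{n^2}\sum_{v,c\notin D}\mathbb E\Big[\sum_{F_1,F_2\text{ disjoint}}\mu_R(F_1)\mu_{R-1}(F_2)\,\Big|\,H\Big].$$

Keep only good $v,c$ at distance above $2R$. For these, condition 3 shows that the inner sum is $(1+O(S^{-2}))\mathcal L(v)\mathcal L(c)$. A good vertex has at most $\sqrt n$ vertices within distance $2R$. Put $\hat g=\frac1n\sum_{v\notin D,\ v\text{ good}}\mathcal L(v)$. Then

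$$\mathbb E[X\mid H]\ge a(1-O(S^{-2}))\,\mathbb E[\hat g^2\mid H]-O(S^2/\sqrt n).$$

We have $\mathbb E[\hat g\mid H]\approx g$, and $g\le1+o(1)$ w.h.p. By Jensen's inequality, w.h.p. $\mathbb E[X\mid H]\ge ag^2-o(1/k)$. Since $1-g^2=2\xi-\xi^2$, (e) follows. ∎

### E. Proof of Theorem 2

Fix a transcript $H$ that satisfies $\mathcal S$ and the conclusions of Lemma 6. Let $\mathbb P$ denote the planted model and $\mathbb P_\emptyset$ denote $G(n,b/n)$.

Consider a $k$-set $K$ such that $H[K]$ is a forest with components $T_1,\dots,T_c$. Suppose that $x=|K\cap D|=o(k)$. At most $xk-x^2/2$ pairs inside $K$ are exposed, and $k-c$ of them are links. Therefore

$$\frac{\mathbb P(H,K)}{\mathbb P_\emptyset(H)}\ge\frac{k!}{n^k}\Big(\frac{an}{bk}\Big)^{k-c}\exp\Big(-ax+\frac{ax^2}{2k}-o(1)\Big).$$

We use $x^2/(2k)\ge\xi x-k\xi^2/2$, Stirling's formula and Lemma 6(a). They show that the right side is at least

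$$(1-o(1))\sqrt{2\pi k}\;e^{-k(1-a\xi+a\xi^2/2)}\prod_ikw(T_i).$$

A tree has one more vertex than it has links. So Lemma 6(d) and (e) give

$$\nu:=k\sum_Tw(T)\ge k(1-a\xi+a\xi^2/2)-o(1).$$

Consequently,

$$\frac{\mathbb P(H,K)}{\mathbb P_\emptyset(H)}\ge(1-o(1))\sqrt{2\pi k}\;e^{-\nu}\prod_ikw(T_i). \tag{11}$$

Now draw each tree $T$ an independent $\mathrm{Poisson}(kw(T))$ number of times. The factor $e^{-\nu}\prod_ikw(T_i)$ is the probability of drawing exactly $T_1,\dots,T_c$.

Let $M$ be the total size of the nontrivial trees drawn. By Lemma 6(c), its mean and variance are $o(k)$. The number of trivial trees is an independent Poisson variable. By Lemma 6(d), its mean is $k-\mathbb EM+o(1)$. So with probability $(1-o(1))/\sqrt{2\pi k}$, the total size is exactly $k$ and $M=o(k)$.

By Lemma 6(b), two drawn trees meet or are adjacent in $H$ with probability $O(k^2S^2/n)=o(k^{-1/2})$. Each remaining outcome is the list of components of a different set $K$, with $x\le M$. Summing (11) over these outcomes gives

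$$\mathbb P\big(H,\ |K\cap D|=o(k)\big)\ge(1-o(1))\,\mathbb P_\emptyset(H).$$

This holds for transcripts of total $\mathbb P_\emptyset$-probability $1-o(1)$. Summing over them proves both claims. ∎

## V. LOCATION OF THE THRESHOLD

**Theorem 3.** Fix $\lambda>0$ and let $b=a^2/\lambda$. For all sufficiently large $a$, we have $\sigma<1$ if $\lambda>\Omega^2$, and $\sigma>1$ if $\lambda<\Omega^2$.

*Proof:* Note that $x>\ln(1/x)$ exactly when $x>\Omega$. Also, $xe^{-x}$ increases on $[0,1]$ and equals $\Omega^2$ at $\Omega$. Here $o(1)$ refers to $a\to\infty$.

*Case $\lambda>\Omega^2$.* We may assume $I\ne\emptyset$. A finite limit $x$ of the sequence $x_d$ satisfies $xe^{-x}=\lambda$. So some $x_d$ exceeds $\Omega$, and this $d$ does not depend on $a$.

By (2), $m_d(3)$ stays bounded as $a\to\infty$. For $1\le u\le2$, log-convexity gives $m_d(u)\ge m_d(2)\,m_d(3)^{u-2}$. Hence

$$\psi_d(u)\ge x_d\Big(\frac a{\lambda m_d(3)}\Big)^{2-u},\qquad\text{so}\qquad\frac2p-1\le\frac{\max\{0,\ln(1/x_d)\}+o(1)}{2\ln a}.$$

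For integers $u\ge2$, (2) gives $\psi(u)\ge a^{2-u}\lambda^{u-1}\exp\big(\binom u2x_d\big)$. This exceeds one at some $u=(2+o(1))\ln a/x_d$. So $1/q\ge(x_d-o(1))/(2\ln a)$. Since $x_d>\Omega$, we get $2/p-1<1/q$.

*Case $\lambda<\Omega^2$.* Now $x=\psi(2)<\Omega$. Log-convexity gives $\psi(u)\le a^{2-u}x^{u-1}$ on $[1,2]$. Hence

$$\frac2p-1\ge\frac{\ln(1/x)-o(1)}{2\ln a}.$$

Choose $x'$ with $x<x'<\ln(1/x)$. Put $u_*=\lfloor2\ln a/x'\rfloor$ and $c=(1-x/x')/2$. We claim that $\psi_d(u)\le a^{-c(u-2)}$ for all $d$ and all integers $3\le u\le u_*$.

The claim is clear for $d=0$. If it holds for $d$, the terms with $j\ge3$ in (2) sum to at most $u^2\sum_{i\ge1}(ua^{-c})^i\le1$. Since $\binom u2=1+(u-2)(u+1)/2$,

$$\psi_{d+1}(u)\le e^2\big(e^{x(u+1)/2}/a\big)^{u-2}\le e^2\big(\sqrt e\,a^{-2c}\big)^{u-2}\le a^{-c(u-2)}.$$

This proves the claim. Thus $q\ge u_*$, and $1/q\le(x'+o(1))/(2\ln a)<2/p-1$. ∎

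## VI. RELATED WORK

The notion of a kernel, growth by links to the current set, and random restarts come from [1]. Montanari [3] and Hajek, Wu and Xu [4] established the threshold $1/e$ for belief propagation and local tests, for groups of nearly linear size. Recursion (1) and its second moment are limiting forms of their analysis. Theorem 1 does not conflict with their converses. It concerns smaller groups and searches far enough to find cycles.

Bhaskara et al. [5] and Chin, Mossel, Sohn and Wein [6] showed that small planted groups can be recovered below spectral thresholds. Andersen [9] and Kapralov et al. [10] give local approximation algorithms for dense subgraphs, starting from a suitable seed vertex.

Query complexity and sublinear time have been studied for planted cliques and dense subgraphs with queries to vertex pairs [11]–[13]. Basu et al. [14] study exact recovery of block models under a query budget.

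For sparse graphs, collision arguments go back to Goldreich and Ron [15]. Chiplunkar et al. [16] proved lower bounds beyond $\sqrt n$ for testing cluster structure. The linear bound of [17] for 3-colorability uses instances with no small witness. In Theorem 2 a witness on $k$ vertices exists, but cannot be reached.

Several tools are adapted from elsewhere. The role of the two roots of a moment function, and estimates like Lemma 3(b), are familiar from multiplicative cascades [18]. Pruned search in branching random walks is studied in [19]. Bounding an operator norm through an orientation, as in (8), appears in [20]. The cancellation leading to (11) is a form of the Bethe free energy calculation.

## VII. CONCLUSION

For one small planted kernel in a sparse random network, sublinear detection is possible when $\sigma<1$ and impossible when $\sigma>1$. Away from this boundary, restarted local growth with screening succeeds in sublinear time whenever any crawler does. For large degrees the boundary is $a^2/b=\Omega^2$.

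We have not shown that the exponent in Theorem 1 is optimal. The case $\sigma=1$, kernels larger than $n^\delta$, and several interacting kernels also remain open.

## APPENDIX

*Proof of Lemma 3:* (a) Condition on the tree to depth $d$. Then $L_{d+1}$ is affine in each of the independent, mean-one variables $L_1(v)$, for $v$ at depth $d$. Its conditional mean is $L_d$. Its derivative in $L_1(v)$ is $(a/b)^d\prod_{i<d}\Lambda_i$, with the side trees taken along the path to $v$.

Reveal these variables one at a time. Each martingale increment is $L_1(v)-1$ times a conditional expectation of that derivative. For $1\le s\le2$, martingale differences satisfy $\mathbb E|\sum_iD_i|^s\le2\sum_i\mathbb E|D_i|^s$ [21]. Jensen's inequality and (4) give

$$\mathbb E_0|L_{d+1}-L_d|^s\le2\,\mathbb E_0|L_1-1|^s\,\psi(s)^d.$$

(b) Let $\widetilde{\mathbb E}_d$ denote expectation tilted by $L_d^u/m_d(u)$, and put $Q_d=\widetilde{\mathbb E}_dU^h$. This is finite, since $U$ is at most the number of nodes.

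Under $\widetilde{\mathbb E}_{d+1}$, the subtrees of the children form a Poisson process. Its intensity is $b(1+aL_d/b)^u$ times the law of the ordinary tree. Write $\int$ for integration against this intensity, and put $f=\pi^sU$. Since $sh=u$ and $L_d\ge e^{-a}$,

$$\int f^h=\psi_d(u)Q_d,\qquad\int f\le C\,\mathbb E_0[L_d^uU].$$

Expanding $U$ gives $L_d^sU=\sum_PW(P)^s$, over all paths from the root. By (4), its mean is at most $m(s)/(1-\psi(s))$. Splitting at $L_d=M$ and using Hölder's inequality gives

$$\mathbb E_0[L_d^uU]\le CM^{u-s}+\big(\mathbb E_0[L_d^u;\,L_d>M]\big)^{1-1/h}\big(m(u)Q_d\big)^{1/h}.$$

By Doob's inequality, the variables $L_d^u$ are uniformly integrable. So $\int f\le C_\varepsilon+\varepsilon Q_d^{1/h}$ for every $\varepsilon>0$.

At the root, write $U^h=U^{h-1}(1+\sum_cf(c))$. Apply the Mecke formula and the bound $(U+f)^{h-1}\le(1+\eta)f^{h-1}+C_\eta U^{h-1}$. This gives

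$$Q_{d+1}\le(1+\eta)\psi(u)Q_d+C_\eta\big(1+C_\varepsilon+\varepsilon Q_d^{1/h}\big)Q_{d+1}^{1-1/h}.$$

Choose $\eta$ and then $\varepsilon$ so that $(1+\eta)\psi(u)+C_\eta\varepsilon<1$. Whenever $Q_{d+1}\ge Q_d$, the inequality bounds $Q_{d+1}$ by a constant. Hence $Q_d$ is bounded. ∎

*Proof of Lemma 4:* Use induction on the number of vertices. A vertex of degree at most one can be deleted and restored. So suppose the minimum degree is at least two.

We find a path of $2\Delta+1$ links whose inner vertices have degree two. If a component is a cycle, the girth provides one. Otherwise, suppress all vertices of degree two. If the graph has $v$ vertices and $e$ links, this leaves at most $3(e-v)\le v/(2\Delta+1)$ links. One of them represents at least $2\Delta+1$ original links. By the girth, it contains the required path even if it is a loop.

Delete the inner vertices of this path and apply induction. Then restore the path, with its middle link special. The other links still form a forest. The new special link is at distance at least $\Delta$ from all old ones. The restored path is too long to bring two old ones within distance less than $\Delta$. ∎
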